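# Exact convergence thresholds for the recursive Bernstein regression estimator with stepsize $c/n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive regression estimator of Slaoui and Jmaei uses Bernstein polynomials whose order grows with the sample size. We ask how fast this order may grow. We take the stepsize $c/n$ and the order $\lceil\mu n^a\rceil$ with $0<a<2$. We assume a positive Lipschitz design density, a Lipschitz regression function, a bounded joint density and bounded conditional moments. For $a\ne1$, the mean integrated squared error tends to zero if and only if $a<1$, whereas the $L^p$ error tends to zero almost surely if and only if $a<1+1/p$. For $a=1$, both questions are settled by explicit inequalities, and increasing the order can restore convergence. For $a>1$, the $L^p$ error in a boundary layer is $n^{a-1-1/p}\exp\{(\theta+o_{\mathbb P}(1))\sqrt{\ln n}\}$, with an explicit constant $\theta$.

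*2020 Mathematics Subject Classification.* 62G08, 62L20, 60F15.

*Key words and phrases.* Nonparametric regression; Stochastic approximation; Bernstein polynomial; Boundary instability.

## 1. Introduction

A recursive estimator absorbs each new observation without revisiting the earlier ones. Let $(X,Y),(X_1,Y_1),\dots$ be independent, identically distributed pairs with $X\in[0,1]$, and let $r(x)=\mathbb E[Y|X=x]$. Révész [7, 8] estimated $r$ by a Robbins-Monro algorithm driven by a kernel. Strong universal consistency results for that scheme are given by Walk [12] and Györfi et al. [2], and convergence rates by Mokkadem et al. [5]. To reduce the boundary bias, Slaoui and Jmaei [10] replaced the kernel by Bernstein polynomials $b_k(m,x)=\binom mk x^k(1-x)^{m-k}$. Their estimator is

$$r_n(x)=(1-G_n(x))\,r_{n-1}(x)+G_n(x)Y_n,\qquad G_n(x)=\gamma_nm_n\,b_{K_n}(m_n-1,x),\tag{1}$$

where $\gamma_n$ is the stepsize, $m_n$ is the order and $K_n=\lceil m_nX_n\rceil-1$.

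The proofs in [5] and [10] start from an index after which the gain $G_n$ never exceeds one. For $\gamma_n=c/n$, which has the optimal order found in [10], the theory of [10] covers $m_n\asymp n^a$ with $a<2/3$. Yet in the data analysis of the same paper, cross-validation selects $m_n=n$. This raises the question of exactly which orders make (1) converge.

The difficulty lies at the edges. The gain is of order at most $\gamma_n\sqrt{m_n}$ in the interior, but it reaches $\gamma_nm_n$ at $0$ and $1$. For $1<a<2$, the recursion therefore overshoots forever in a shrinking boundary layer. We show that the mean integrated squared error (MISE) then explodes, while the integrated squared error (ISE) itself still tends to zero almost surely if and only if $a<3/2$. We also determine the size of the error in the layer up to the second order. We know of no earlier convergence criterion for this recursion that lets the gain exceed one indefinitely.

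A gap between pathwise and moment stability is classical for random linear recursions (see Kesten [4], and Nascimento and Sayed [6] for adaptive filters). Here the new feature is that polynomially many locations compete, so rare clusters of design points govern the pathwise error. Our upper bound uses fractional moments, an idea familiar from multiplicative cascades (Kahane and Peyrière [3]). Our lower bound uses the second moment method. Boundary effects that depend on $p$ are also known for beta kernel density estimators (Bertin and Klutchnikoff [1]), but they involve no instability.

Section 2 contains the assumptions and Section 3 the results. Section 4 applies them to particular tunings and gives a remedy. Section 5 concludes. All proofs are in the Appendix.

## 2. Assumptions and Notations

Let $g$ be the density of $(X,Y)$ and $f$ that of $X$. The following assumptions hold throughout.

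- **(A1)** $\gamma_n=c/n$ and $m_n=\lceil\mu n^a\rceil$, with $c,\mu>0$ and $0<a<2$. The initial value $r_0$ is a constant.
- **(A2)** $f$ and $r$ are Lipschitz on $[0,1]$, and $\min f>0$.
- **(A3)** $g$ is bounded, and $\sup_x\mathbb E[|Y|^s\,|\,X=x]<\infty$ for every $s>0$.

Given (A2), Assumption (A3) holds in the model $Y=r(X)+\varepsilon$ with independent Gaussian noise. The restriction $a<2$ says that the interior variance scale $\gamma_nm_n^{1/2}$ of [10] tends to zero. No lower bound on $c$ is imposed.

We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, with $1/\infty=0$, and $MISE(r_n)=\mathbb E\|r_n-r\|_2^2$. We set

$$f^*=\max\{f(0),f(1)\},\qquad \kappa=c\mu,\qquad \ell=\frac{f^*}{\mu}\ln\max\{1,\kappa-1\},\qquad \beta=cf^*(\kappa-2)_+.$$

For a fixed $B>0$, the boundary layer is

$$J_n=\{x\in[0,1]:\ x(1-x)\le Bn^{a-2}\}.$$

## 3. The recursive estimator with large orders

### 3.1. Within the interval

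**Proposition 3.1.** *Let (A1)–(A3) hold. For every $x\in(0,1)$, $r_n(x)\to r(x)$ almost surely and in mean square.*

### 3.2. The edges of the interval

The following theorem gives the size of the error in the boundary layer.

**Theorem 3.1.** *Let (A1)–(A3) hold with $1<a<2$, and let $1\le p\le\infty$. For every $B>0$,*

$$\frac{\ln\|r_n-r\|_{L^p(J_n)}-(a-1-1/p)\ln n}{\sqrt{\ln n}}\ \xrightarrow{\ \mathbb P\ }\ \theta:=\sqrt{\frac{8cf^*(a-1)}{2-a}},\tag{2}$$

*and the upper limit of the left-hand side equals $\theta$ almost surely. If $a\ge1+1/p$, the same statements hold with $[0,1]$ in place of $J_n$.*

**Remark 3.1.** The first-order exponent has a simple interpretation. At distance $n^{a-2}$ from an edge, the Bernstein weights have width $1/n$, so the layer consists of about $n^{a-1}$ cells. Repeated overshoots amplify the error in a given cell by a factor $H$ with probability roughly $1/H$. The worst cell thus carries a spike of height about $n^{a-1}$ and width about $1/n$. The extra factor in (2) counts the ways in which a cluster of order $\sqrt{\ln n}$ observations can build such a spike.

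### 3.3. The $L^p$ error of $r_n$

**Theorem 3.2.** *Let (A1)–(A3) hold and let $1\le p\le\infty$. Then $\|r_n-r\|_p\to0$ almost surely in each of the following cases:*

1. *$a<1$;*
2. *$a=1$ and $\ell<1/p$;*
3. *$1<a<1+1/p$.*

*In all other cases, $\|r_n-r\|_p$ does not tend to zero even in probability.*

The borderline case $a=1+1/p>1$ is decided by the second-order term in (2): the error then diverges like $\exp\{(\theta+o_{\mathbb P}(1))\sqrt{\ln n}\}$.

### 3.4. The MISE of $r_n$

**Theorem 3.3.** *Let (A1)–(A3) hold. Then $MISE(r_n)\to0$ if and only if either $a<1$, or $a=1$ and $\beta<1$. If $a>1$, then*

$$\ln MISE(r_n)\sim\frac{c^2\mu f^*}{a-1}\,n^{a-1}.$$

**Remark 3.2.** For $1<a<3/2$, the ISE tends to zero almost surely, although its expectation grows faster than any power of $n$. For $a\ge4/3$, (2) shows that $ISE/(\gamma_nm_n^{1/2})\to\infty$ in probability, so the variance scale of [10] no longer describes even the typical error.

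## 4. Applications

### 4.1. Orders proportional to the sample size

The data analysis in [10] uses $\gamma_n=1/n$ and $m_n=n$, so that $\ell=\beta=0$. Under (A2) and (A3), this tuning converges in MISE, and almost surely in every $L^p$ with $p<\infty$. However, $G_n(0)=\mathbb 1_{\{X_n\le1/n\}}$. Hence $r_n(0)$ is the single response whose design point last fell in the first bin, and the estimator is inconsistent at the edge.

Convergence is not monotone in the order. Take a uniform design and $\gamma_n=3/n$. For $m_n=n$ we have $\ell=\ln2>1/2$, and Theorem 3.2 gives the following.

| $m_n$ | $\lceil n^{0.9}\rceil$ | $n$ | $\lceil n^{1.4}\rceil$ | $\lceil n^{1.5}\rceil$ |
|---|---|---|---|---|
| ISE $\to0$ a.s. | yes | no | yes | no |

Convergence returns for $a$ slightly above one because the two extreme bins are then visited only finitely often.

### 4.2. A clipped recursion

Bounding the gain is a standard safeguard in stochastic approximation (compare the implicit updates in [11]). Here it removes the instability at no extra cost.

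**Proposition 4.1.** *Let (A1)–(A3) hold, and replace $G_n$ by $\min\{G_n,1\}$ in (1). For every $0<a<2$, the resulting estimator converges to $r$ in MISE, and almost surely in every $L^p$ with $p<\infty$.*

## 5. Conclusion

Under (A1)–(A3), we have found exactly which orders make the recursive Bernstein estimator converge in $L^p$ and in MISE. All the obstructions come from the edges, and they depend on the law of the data only through $f^*$. Large orders are not optimal for the MISE, but a data-driven rule can select them, and the gain should then be clipped. We have not treated slower stepsizes, or design densities that vanish at an edge.

## Appendix A. Proofs

Constants $C$ may change from line to line and do not depend on $n$, $k$ or $x$. We put

$$L=\ln n,\quad \nu=1-\frac a2,\quad e_n=r_n-r,\quad e_n^*=\max_{0\le k\le n}|e_k|,\quad \xi_k=|Y_k|+\|r\|_\infty.$$

By (A3) and the Borel-Cantelli lemma, $\max_{k\le n}\xi_k\le n^{o(1)}$ almost surely. The error satisfies

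$$e_k(x)=(1-G_k(x))e_{k-1}(x)+\zeta_k(x),\qquad \zeta_k(x)=G_k(x)(Y_k-r(x)).\tag{3}$$

In particular, $|e_k|\le\max\{|e_{k-1}|,\xi_k\}$ wherever $G_k\le1$. The recursion is almost surely invariant under the reflection $x\mapsto1-x$. We therefore prove boundary estimates near $0$ only, and in lower bounds we assume $f(0)=f^*$.

We write $G_k(x)=\gamma_kZ_k(x,X_k)$, where $Z_k(x,z)=m_kb_{\lceil m_kz\rceil-1}(m_k-1,x)$ is a probability density in $z$. Its width is

$$w_k(x)=m_k^{-1}+\sqrt{x(1-x)/m_k}.$$

**Lemma A.1.** *For all $k$, $x$ and $z$,*

$$Z_k(x,z)+w_k(x)\,|\partial_xZ_k(x,z)|\le\frac{C}{w_k(x)}\exp\Big(-\frac{|z-x|}{Cw_k(x)}\Big).$$

*Proof.* Let $N=m_k-1$, $K=\lceil m_kz\rceil-1$ and $s^2=Nx(1-x)$. Then $1+s\asymp m_kw_k(x)$ and $|K-Nx-m_k(z-x)|\le1$. We use the classical bound $\max_Kb_K(N,x)\le C/(1+s)$. For $|t|\le1$, put $x_t=xe^t/(1-x+xe^t)$. Then $x_t(1-x_t)\asymp x(1-x)$ and

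$$b_K(N,x)=b_K(N,x_t)\,e^{-tK}(1-x+xe^t)^N\le\frac C{1+s}\,e^{-t(K-Nx)+t^2s^2}.$$

The choice $t=\pm1/(1+s)$ gives the bound on $Z_k$. For the derivative, apply the same estimate in the identity

$$\partial_xb_K(N,x)=b_K(N,x)\frac{K-Nx}{x(1-x)}=N\{b_{K-1}(N-1,x)-b_K(N-1,x)\},$$

using the first expression when $s\ge1$ and the second when $s<1$. ∎

Lemma A.1 and (A2) give

$$G_k\le\gamma_k\min\{m_k,C/w_k\},\qquad \gamma_k\min f\le\mathbb EG_k=\gamma_k(f+O(w_k)),\qquad \mathbb E[G_k(x)|X_k-x|]\le C\gamma_kw_k(x).\tag{4}$$

Since $w_k\le Cm_k^{-1/2}$, it follows that $\sum_k\sup_x|\mathbb E\zeta_k(x)|<\infty$. We also use the elementary bounds

$$b_K(m-1,x)\le(mx)^K/K!,\qquad b_0(m-1,x)\ge1-mx.\tag{5}$$

The weight of $Y_k$ in $r_n$ is $W_{k,n}=G_k\prod_{i=k+1}^n(1-G_i)$. The next lemma turns a large weight into a large error.

**Lemma A.2.** *(i) If $\|\cdot\|$ is an $L^p$ norm on a fixed subset of $[0,1]$, then $\mathbb P(\|e_n\|<t\max_{k\le n}\|W_{k,n}\|)\le Ct$ for all $t>0$.*

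*(ii) For $k\le n$, $\mathbb Ee_n(x)^2\ge C^{-1}\,\mathbb EG_k(x)^2\prod_{i=k+1}^n\mathbb E(1-G_i(x))^2$.*

*Proof.* Given the design, the responses are independent, with densities bounded by $\sup g/\min f$. For (i), choose $k$ with the largest $\|W_{k,n}\|$ and condition also on the other responses. Then $e_n=u+Y_kW_{k,n}$ with $u$ fixed, and the set $\{y:\|u+yW_{k,n}\|<t\|W_{k,n}\|\}$ has diameter at most $2t$. For (ii), the bound on the densities bounds the conditional variances of the responses from below. So the conditional variance of $e_n(x)$ is at least $W_{k,n}(x)^2/C$. ∎

We shall use Rosenthal's inequality [9] combined with Doob's. For independent centred variables $U_k$ and $s\ge2$,

$$\mathbb E\sup_l\Big|\sum_{k\le l}U_k\Big|^s\le C_s\Big\{\Big(\sum_k\mathbb EU_k^2\Big)^{s/2}+\sum_k\mathbb E|U_k|^s\Big\}.$$

### A.1. Proof of Proposition 3.1

If $G_k(x)\le1$ for $N<k\le n$, the products $\prod_{i=k+1}^n(1-G_i(x))$ lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts in (3) then gives

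$$|e_n(x)|\le|e_N(x)|\exp\Big(-\sum_{k=N+1}^nG_k(x)\Big)+2\max_{N<l\le n}\Big|\sum_{k=N+1}^l\zeta_k(x)\Big|.\tag{6}$$

By (4), there is $B_0\ge1$ such that $G_k(x)\le1$ whenever $x(1-x)\ge B_0k^{a-2}$. For $x\in(0,1)$, let $\tau(x)$ be the smallest power of two that satisfies this last inequality, and put

$$S(x)=\sup_{l>\tau(x)}\Big|\sum_{k=\tau(x)+1}^l\zeta_k(x)\Big|.$$

Again by (4),

$$\sum_{k>\tau(x)}\mathbb EG_k(x)^2\le\frac{C}{\sqrt{x(1-x)}}\sum_{k>\tau(x)}k^{-1-\nu}\le C.$$

For $k>\tau(x)$ and $s\ge2$, we have $\mathbb E|\zeta_k(x)|^s\le C\,\mathbb EG_k(x)^2$. Rosenthal's inequality therefore yields

$$\sup_{0<x<1}\mathbb ES(x)^s<\infty\quad\text{for every }s.\tag{7}$$

Moreover, $\sum\zeta_k(x)$ and $\sum(G_k(x)-\mathbb EG_k(x))$ converge almost surely, while $\sum\mathbb EG_k(x)=\infty$. Letting $n\to\infty$ and then $N\to\infty$ in (6), we get $e_n(x)\to0$ almost surely. Mean square convergence follows by domination, since $\sup_n|e_n(x)|\le e^*_{\tau(x)}(x)+2S(x)$. ∎

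We record a consequence. If $B\ge4B_0$, then $x\in J_{\tau(x)}$. The layers decrease with $n$, so for $n=2^j$ with $j\ge1$,

$$e_n^*\le2S+\sum_{i=1}^j\mathbb 1_{J_{2^i}}\,e^*_{2^i}\quad\text{on }(0,1).\tag{8}$$

By the observation after (3), (8) also holds with $\max_{k\le n}\xi_k$ in place of $2S$. By (7), $\|S\|_p<\infty$ almost surely for every $p<\infty$.

### A.2. Proof of Theorem 3.1: the upper bound

Put $\lambda=cf^*/\nu$ and $M=(a-1)L$, so that $\theta\sqrt L=2\sqrt{\lambda M}$. We prove that, almost surely,

$$\|e_n^*\|_{L^p(J_n)}\le n^{a-1-1/p}\exp\{(\theta+o(1))\sqrt L\}.\tag{9}$$

Since $B$ is arbitrary and $e_n^*$ increases with $n$, we may take $n$ to be a power of two. We work on $[0,2Bn^{a-2}]$.

*Step 1: the first observations.* Let $k_0=\lceil\exp(L^{2/3})\rceil$. Since $\sum1/m_k<\infty$, there is almost surely a finite $k_*$ such that $K_k\ge1$ for all $k>k_*$. For $k_*<k\le k_0$ and large $n$, (5) gives $G_k(x)\le\gamma_km_k^2x\le n^{-\nu}$, and so $|e_k|\le|e_{k-1}|+n^{-\nu}\xi_k$. Hence, for large $n$,

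$$e^*_{k_0}\le\Gamma:=1+\max_{k\le k_*}\|e_k\|_\infty\quad\text{on }[0,2Bn^{a-2}].$$

*Step 2: a fractional moment.* Cover $[0,2Bn^{a-2}]$ by the intervals whose endpoints are the consecutive points $i^2/(m_nL^2)$, $i\ge0$. At most $CLe^M$ intervals are needed. Fix one of them, $I$, with left endpoint $x$. Then $|I|\le Cw_n(x)/L\le C/n$. Write

$$w_k=w_k(x),\quad A_k=\gamma_k/w_k,\quad \bar Z_k(z)=\sup_{x'\in I}Z_k(x',z),\quad \bar G_k=\gamma_k\bar Z_k(X_k).$$

For $k\le n$ we have $w_k\ge w_n$, so $w_k(x')\asymp w_k$ on $I$. Lemma A.1 gives

$$\bar Z_k(z)\le Z_k(x,z)+\frac C{Lw_k}e^{-|z-x|/(Cw_k)}.$$

Therefore $\bar G_k\le CA_k$ and, uniformly in $I$ and in $k_0<k\le n$,

$$\int\bar Z_kf\,dz\le f^*+o(1),\qquad \int(w_k\bar Z_k)^{1/2}f\,\frac{dz}{w_k}\le C.$$

Let $\delta=\sqrt{\lambda/M}$ and $q=1-\delta=(1-2\delta)\cdot1+2\delta\cdot\frac12$. Hölder's inequality yields

$$\mathbb E\bar G_k^q=\gamma_kA_k^{-\delta}\int(w_k\bar Z_k)^qf\,\frac{dz}{w_k}\le(f^*+o(1))\,\gamma_kA_k^{-\delta}.$$

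Put $H_k=\max\{1,\bar G_k\}$. Then $\mathbb EH_k^q\le1+\mathbb E\bar G_k^q$, and $H_k=1$ unless $A_k\ge1/C$. Since $A_k^{-1}\asymp k^\nu\sqrt x+k^{1-a}$,

$$\sum_{k>k_0,\ A_k\ge1/C}\gamma_kA_k^{-\delta}\le cC^\delta\Big(\sum_{k:\,k^\nu\sqrt x\le C}\frac{(k^\nu\sqrt x)^\delta}{k}+\sum_{k>k_0}k^{-1-(a-1)\delta}\Big)\le\frac{c+o(1)}{\nu\delta}.$$

Here the first sum in parentheses is at most $C^\delta/(\nu\delta)$, and the second is $o(1/\delta)$ because $\delta\ln k_0\to\infty$. Consequently,

$$\prod_{k=k_0+1}^n\mathbb EH_k^q\le\exp\{(\lambda+o(1))/\delta\}.\tag{10}$$

*Step 3: a majorant.* Define $V_{k_0}=1$ and $V_k=H_kV_{k-1}+\bar G_k\xi_k$, and write $V(I)=V_n$. Since $|1-G_k|\le H_k$ on $I$, Step 1 and (3) give $\sup_Ie_n^*\le\Gamma V(I)$. Since $H_kV_{k-1}\ge1$, we have $V_k^q\le H_k^qV_{k-1}^q+\bar G_k\xi_k$. Now $H_k$ is independent of $V_{k-1}$, and $\mathbb E[\bar G_k\xi_k]\le C\gamma_k$. So (10) gives

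$$\mathbb E\sum_IV(I)^q\le CL^2\exp\{M+(\lambda+o(1))/\delta\}.$$

The series $\sum L^{-2}$ converges along powers of two. By Markov's inequality and the Borel-Cantelli lemma, the sum over $I$ is eventually at most $L^2$ times its expectation. As $\delta M=\lambda/\delta=\sqrt{\lambda M}$, we obtain

$$\Big(\sum_IV(I)^q\Big)^{1/q}\le\exp\{M+(2+o(1))\sqrt{\lambda M}\}\quad\text{a.s.}$$

The $L^p$ norm of $e_n^*$ on the union of the intervals is at most $\Gamma(C/n)^{1/p}$ times the left-hand side, because $q\le p$. This proves (9).

If $a\ge1+1/p$, insert (9) into (8). The sum has $O(L)$ terms, so the bound (9) holds for $\|e_n^*\|_p$. When $p=\infty$, use the version of (8) with $\max_{k\le n}\xi_k$. ∎

### A.3. Proof of Theorem 3.1: the lower bound

Keep $\lambda$ and $M$ as above, and fix $h\in(0,1/2)$. Put

$$D=L^{2/5},\qquad T=L^{3/5},\qquad y=n^{a-2}e^{-2D},\qquad v_k=\sqrt{y/m_k}.$$

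We consider only indices $k\in(ne^{-T},n]$, and call $k$ *early* if $k\le n/2$ and *late* otherwise. For $x\in[y/2,3y]$,

$$w_k(x)\asymp v_k\asymp\gamma_k(k/n)^\nu e^{-D},\qquad m_kv_k\ge n^{a-1-o(1)}.$$

We say that $k$ is *near* $x\in[y,2y]$ if $|X_k-x|\le L^2v_k$, and write $p_k(x)$ for the probability of this event. Then

$$\sum_kp_k(x)\le CL^2e^{-D}=o(1),\qquad \max_kp_k(x)\le n^{-1+o(1)}.$$

If $k$ is not near $x$, Lemma A.1 shows that $G_k(x')\le n^{-2}$ for $|x'-x|\le v_n$. All estimates below hold for large $n$, uniformly in $x\in[y,2y]$.

*Step 1: the intensity of large gains.* We claim that, for $2D\le t\le2D+\nu T/2$,

$$\sum_{k\text{ early}}\mathbb P\big(t\le\ln G_k(x)<t+h\big)\ge\lambda h\,e^{-t-3h/2}.\tag{11}$$

Let $\sigma_k=\sqrt{x/m_k}$, let $\phi$ be the standard normal density, and fix $R>0$. If $X_k=x+u\sigma_k$ with $|u|\le R$, the de Moivre-Laplace local limit theorem gives $Z_k(x,X_k)=(1+o(1))\phi(u)/\sigma_k$ uniformly. Hence

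$$\ln G_k(x)=\ln\big(c\,\phi(u)\sqrt{\mu/x}\big)-\nu\ln k+o(1).\tag{12}$$

For each $u$, this lies in $[t,t+h)$ over a range of $\ln k$ of length $h/\nu-o(1)$. On that range $\nu\ln(n/k)=t-D+O(1)$, so the indices are early, and their stepsizes sum to $ch/\nu+o(1)$. Integrating over $u$, we get

$$\sum_{k\text{ early}}\mathbb E\big[G_k(x);\ t\le\ln G_k(x)<t+h\big]\ge(\lambda h-o(1))\int_{-R}^R\phi.$$

Taking $R$ large and using $G_k(x)<e^{t+h}$ gives (11).

*Step 2: the probability of a cluster.* Let $j=\lfloor\sqrt{\lambda M}\rfloor$ and $d=\lceil2T/D\rceil$. Let $Q$ be the largest integer such that

$$M_1:=2Dj+Qh\le M+(2-3h)j-dD.$$

Then $Qh\sim M$. We call $x$ *good* if both of the following hold:

- **(a)** exactly $j$ early indices are near $x$, each has $G_k(x)\ge e^{2D}$, and the product of these gains is at least $e^{M_1}$;
- **(b)** exactly $d$ late indices are near $x$, and each has $|X_k-x|\le v_k$.

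These two events are independent. Since $nv_n\asymp e^{-D}$ and $d\ln d=o(\sqrt L)$,

$$\mathbb P(\mathrm b)\ge(1-o(1))\binom{\lfloor n/2\rfloor}{d}\Big(\frac{v_n}C\Big)^d\ge\exp\{-dD-o(\sqrt L)\}.$$

To estimate $\mathbb P(\mathrm a)$, say that an early index has *level* $i$ if $\ln G_k(x)-2D\in[ih,(i+1)h)$, where $0\le i\le i_0:=\lfloor\nu T/(2h)\rfloor$. Such an index is necessarily near $x$.

There are $\binom{Q+j-1}{j-1}\ge Q^{j-1}/(j-1)!$ vectors of $j$ nonnegative integers with sum $Q$. The proportion of them having an entry above $i_0$ is at most $j\exp\{-(j-1)i_0/(Q+j)\}$. This tends to zero, because $ji_0/Q\asymp L^{1/10}$.

Fix such a vector $(i_1,\dots,i_j)$ with all entries at most $i_0$. Omitting fewer than $j$ indices changes the sum in (11) by at most $n^{-1+o(1)}$, which is negligible against its lower bound. Hence

$$\sum_{k_1,\dots,k_j\text{ distinct}}\ \prod_{l=1}^j\mathbb P(k_l\text{ has level }i_l)\ge(\lambda h)^je^{-M_1-2hj}.$$

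When we sum over the vectors, each configuration is counted $j!$ times. With probability $1-o(1)$, no other early index is near $x$. Since $\lambda hQ\sim j^2$, Stirling's formula gives

$$\mathbb P(\mathrm a)\ge\frac{(\lambda hQ)^j\,e^{-M_1-2hj}}{2Q\,j!\,(j-1)!}=\exp\{-M_1+(2-2h)j-o(\sqrt L)\}.$$

Therefore $\mathbb P(x\text{ is good})\ge\exp\{-M+hj-o(\sqrt L)\}$.

*Step 3: a good point exists.* Take a grid in $[y,2y]$ with mesh $3L^2v_{\lceil n/2\rceil}$. It has $e^{M-o(\sqrt L)}$ points, so the number $\mathcal N$ of good grid points satisfies $\mathbb E\mathcal N\to\infty$.

For a set $\mathcal K$ of $j$ early and $d$ late indices, let $\pi_x(\mathcal K)$ be the probability that these indices are near $x$ and meet the requirements in (a) and (b). Then $\mathbb P(x\text{ is good})=(1-o(1))\sum_{\mathcal K}\pi_x(\mathcal K)$.

If $|x-x'|>2L^2\max_kv_k$, no index is near both points. Thus

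$$\mathbb P(x,x'\text{ are good})\le\sum_{\mathcal K\cap\mathcal K'=\emptyset}\pi_x(\mathcal K)\pi_{x'}(\mathcal K')\le(1+o(1))\,\mathbb P(x\text{ is good})\,\mathbb P(x'\text{ is good}).$$

For each $x$, at most $Ce^T$ other grid points $x'$ are closer than this. By the choice of the mesh, no late index is near both $x$ and such an $x'$. Thus

$$\mathbb P(x,x'\text{ are good})\le\sum_{\mathcal K}\pi_x(\mathcal K)\Big(\sum_kp_k(x')\Big)^d\le e^{-3T/2}\,\mathbb P(x\text{ is good}).$$

It follows that $\mathbb E\mathcal N^2\le(1+o(1))\{(\mathbb E\mathcal N)^2+\mathbb E\mathcal N\}$, and so $\mathbb P(\mathcal N>0)\to1$.

*Step 4: the spike.* Let $x$ be good. By (12), each of its $d$ late near indices has $G_k(x)\ge e^D/C$. For every near index $k$ and $|x'-x|\le v_n/L^3$,

$$|(\ln G_k)'(x')|=\frac{|K_k-(m_k-1)x'|}{x'(1-x')}\le\frac{CL^2}{v_k},$$

so $G_k(x')=(1+O(1/L))G_k(x)$. There are $O(\sqrt L)$ near indices, and the other gains are at most $n^{-2}$. If $k$ is the first near index, we conclude that

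$$|W_{k,n}(x')|\ge\tfrac12e^{M_1}(e^D/C)^d=\exp\{M+(2-3h)j-o(\sqrt L)\}.$$

This holds on an interval of length $n^{-1}e^{-o(\sqrt L)}$ contained in $J_n$. Lemma A.2(i) with $t=1/L$ now shows that, with probability tending to one,

$$\|e_n\|_{L^p(J_n)}\ge n^{a-1-1/p}\exp\{(2-3h-o(1))\sqrt{\lambda M}\}.$$

As $h$ is arbitrary, this and (9) prove (2). The statement on the upper limit follows from (9) and an almost surely convergent subsequence. The lower bound on $J_n$ is also a lower bound on $[0,1]$. ∎

### A.4. Proof of Theorem 3.2

*The case $a<1$.* Let $n$ be a power of two, and let $U_k(x)$ denote either $\zeta_k(x)$ or $G_k(x)$. For $n<k\le2n$ and $s\ge2$, (4) gives $\mathbb E|U_k(x)|^s\le Cn^{-1-(1-a)(s-1)}$. By Rosenthal's inequality,

$$\mathbb E\max_{n<l\le2n}\Big|\sum_{k=n+1}^l(U_k(x)-\mathbb EU_k(x))\Big|^s\le Cn^{-(1-a)s/2}.$$

Take $s$ large. By the Borel-Cantelli lemma, these maxima are eventually at most $n^{-(1-a)/4}$ on a grid of mesh $n^{-3}$. Each $U_k$ is Lipschitz with constant $Cn(1+\xi_k)$, so passing from the grid to $[0,1]$ adds $O(1/n)$ almost surely.

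Hence $\sum\zeta_k$ and $\sum(G_k-\mathbb EG_k)$ converge uniformly, almost surely, and $\sum G_k$ diverges uniformly. Since $\gamma_km_k\to0$, (6) applies on all of $[0,1]$ for large $N$, and it gives $\|e_n\|_\infty\to0$.

*The case $a>1$.* If $a<1+1/p$, then (8) and (9) show that $\sup_n|e_n|\in L^p$ almost surely. By Proposition 3.1 and Fubini's theorem, almost surely $e_n\to0$ almost everywhere. Dominated convergence gives $\|e_n\|_p\to0$. If $a\ge1+1/p$, then $\|e_n\|_p\to\infty$ in probability by Theorem 3.1.

*The case $a=1$: sufficiency.* Here $\kappa\le\gamma_km_k\le\kappa+c/k$. For $x\le2B/n$ and $k\le n$, we have $m_kx\le Ck/n$. By (5), there is an integer $R$ such that $G_k(x)\le1$ unless $K_k=0$, or $K_k\le R$ and $k>n/R$. Call these indices exceptional.

For each fixed $i\ge0$, the strong law for independent indicators gives

$$\#\{k\le n:K_k\le i\}\sim(i+1)f(0)L/\mu\quad\text{a.s.}$$

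In particular, only $o(L)$ indices in $(n/R,n]$ have $K_k\le R$. So the number $N$ of exceptional indices is $(f(0)/\mu+o(1))L$.

Put $\rho=\max\{1,\kappa-1\}$. At an exceptional index, $|e_k|\le\rho(1+c/k)|e_{k-1}|+C\xi_k$. At any other index, $|e_k|\le\max\{|e_{k-1}|,\xi_k\}$. Therefore, for $x\le2B/n$,

$$e_n^*(x)\le C\rho^NN^{c+1}\Big(1+\max_{k\le n}\xi_k\Big)\le n^{\ell+o(1)}\quad\text{a.s.}$$

Thus $\|e_n^*\|_{L^p(J_n)}\le n^{\ell-1/p+o(1)}$. If $\ell<1/p$, we conclude by (8) and dominated convergence as before.

*The case $a=1$: necessity.* Let $N_n=\#\{k\le n:K_k=0\}$. Suppose first that $p=\infty$. Since $N_1\le N_n\to\infty$ almost surely, there is eventually a last index $k\le n$ with $K_k=0$. It has $W_{k,n}(0)=\gamma_km_k\ge\kappa$, and Lemma A.2(i) excludes convergence.

Now let $p<\infty$ and $\ell\ge1/p$, so that $\kappa>2$. By (5), there is $\eta>0$ such that, for $x\le\eta/n$ and $k\le n$,

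$$G_k(x)-1\ge(\kappa-1)e^{-k/n}\ \text{ if }K_k=0,\qquad 1-G_k(x)\ge\exp(-2^{-K_k}k/n)\ \text{ if }K_k\ge1.$$

If $k$ is the first index with $K_k=0$, then on $[0,\eta/n]$

$$|W_{k,n}|\ge(\kappa-1)^{N_n}e^{-\Xi_n},\qquad\text{where }\ \Xi_n=\sum_{i\le n}2^{-K_i}\,i/n.$$

We have $\mathbb E\Xi_n\le C$, because $\mathbb E2^{-K_i}\le C/m_i$. Also $\mathbb EN_n=f^*L/\mu+O(1)$, so the central limit theorem gives $\mathbb P(N_n\ge f^*L/\mu)\to1/2$. Hence, for large $n$ and with probability at least $1/4$,

$$\|W_{k,n}\|_p\ge n^{\ell-1/p}/C\ge1/C.$$

Lemma A.2(i) with a small fixed $t$ shows that $\|e_n\|_p$ does not tend to zero in probability. ∎

### A.5. Proof of Theorem 3.3

By (3),

$$\mathbb Ee_k^2=\mathbb E(1-G_k)^2\,\mathbb Ee_{k-1}^2+2\,\mathbb E[(1-G_k)\zeta_k]\,\mathbb Ee_{k-1}+\mathbb E\zeta_k^2.$$

By (4), $|\mathbb E[(1-G_k)\zeta_k]|\le C(\gamma_kw_k+\gamma_k^2)$, which is summable uniformly in $x$. Also $\mathbb E\zeta_k^2\le C\,\mathbb EG_k^2\le C\gamma_k^2m_k$. Using $2|\mathbb Ee_{k-1}|\le1+\mathbb Ee_{k-1}^2$ and iterating, we obtain

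$$\max_{k\le n}\mathbb Ee_k(x)^2\le C\Big(1+\sum_{k\le n}\gamma_k^2m_k\Big)\prod_{k\le n}\max\{1,\mathbb E(1-G_k(x))^2\}.\tag{13}$$

*The case $a<1$.* Here $\sum\gamma_k^2m_k<\infty$, so (13) is bounded uniformly in $n$ and $x$. Proposition 3.1 and dominated convergence give $MISE(r_n)\to0$.

*The case $a=1$.* For $x\in J_n$ and $k\le n$, (4) gives

$$\mathbb E(1-G_k)^2=1+\mathbb E[G_k(G_k-2)]\le1+\beta/k+Ck^{-3/2}.$$

So (13) is at most $Cn^\beta L$ on $J_n$. By (6) and (7),

$$\sup_n\mathbb Ee_n(x)^2\le C+2\max_{k\le\tau(x)}\mathbb Ee_k(x)^2.$$

Since $x\in J_{\tau(x)}$, the integral of the right-hand side is at most $C+C\sum_ii\,2^{i(\beta-1)}$. If $\beta<1$, this is finite and dominated convergence applies.

Conversely, let $\beta\ge1$, $x\le1/n$ and $k\le n$. Keeping only the event $K_k=0$ and using (5), we get $\mathbb EG_k(x)^2\ge\gamma_k\kappa f^*-C(n^{-1}+k^{-2})$. Together with (4), this gives

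$$\mathbb E(1-G_k(x))^2\ge1+\beta/k-C(n^{-1}+k^{-3/2}).$$

Lemma A.2(ii), applied with a large fixed index, yields $\mathbb Ee_n(x)^2\ge n^\beta/C$ for large $n$. Hence $MISE(r_n)\ge n^{\beta-1}/C$, which does not tend to zero.

*The case $a>1$.* Uniformly in $x$, we have $\mathbb EG_k(x)^2\le(f^*+o(1))\gamma_k^2m_k$. Indeed, in (4) use $G_k\le\gamma_km_k$ if $x(1-x)\le m_k^{-1/2}$, and $G_k\le C\gamma_km_k^{3/4}$ otherwise.

In the other direction, let $x\le1/(nm_n)$ and $k\le n$. The event $K_k=0$ and the relation $\gamma_k=o(\gamma_k^2m_k)$ give

$$\mathbb E(1-G_k(x))^2\ge1+(f^*-o(1))\gamma_k^2m_k$$

as $k\to\infty$, uniformly in $n$ and $x$. Finally, $\gamma_k^2m_k\to0$ and $\sum_{k\le n}\gamma_k^2m_k\sim c^2\mu n^{a-1}/(a-1)$. The result follows from (13) and Lemma A.2(ii), since polynomial factors do not affect the logarithmic equivalent. ∎

### A.6. Proof of Proposition 4.1

Clipping does not change $G_k(x)$ for $k>\tau(x)$, so Proposition 3.1, (7) and (8) remain valid. All gains now lie in $[0,1]$. Therefore $e_n^*\le\|e_0\|_\infty+\max_{k\le n}\xi_k$, which is at most $n^{o(1)}$ both almost surely and in mean square. As $|J_n|\le Cn^{a-2}$, (8) shows that $\sup_n|e_n|$ belongs to $L^p$ almost surely for every $p<\infty$, and that $\mathbb E\|\sup_n|e_n|\|_2^2<\infty$. Dominated convergence completes the proof. ∎
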